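# The Price of Selective Update: Near-Optimal Noise for Repeat-Until-Accepted Private Release

Claude

*Autonomous unpublished manuscript*

## Abstract

The DPSUR algorithm of Fu et al. redraws a noisy gradient until it passes a validation test, and releases only the accepted draw. Its Gaussian noise is inherited from DPSGD, which has no such test. We ask which noise is best when a test is present.

Let $K$ be the ratio between the largest and smallest acceptance probabilities. The *price* of a mechanism is its worst-case Rényi divergence after selection, relative to the unselected Gaussian mechanism with the same mean squared error. We determine the optimal price of additive noise within a factor $1+1/d$, for every dimension $d$ and every $K$. It grows like $d(1-K^{-2/d})$. A single distribution, the spherical Laplace or $\ell_2$ noise, achieves this for all $K$ at once, and is exactly optimal for unrestricted tests. Non-additive mechanisms can improve on our lower bound by at most a factor of four, and by nothing asymptotically when $\ln K=o(d)$.

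## 1 Introduction

DPSGD [2] protects training data by adding Gaussian noise to clipped gradients, so some of its steps increase the loss. DPSUR [1] tries to discard these steps. It computes the change in loss on a validation batch, clips it to $[-C_v,C_v]$, adds Gaussian noise of standard deviation $2C_v\sigma_v$, and accepts the step if the result is below $\beta C_v$. Otherwise it draws a fresh step. Whatever the loss, the acceptance probability lies between

$$p_-=\Phi\Big(\frac{\beta-1}{2\sigma_v}\Big)\quad\text{and}\quad p_+=\Phi\Big(\frac{\beta+1}{2\sigma_v}\Big).$$

We write $K=p_+/p_-$. Two observations suggest reconsidering the noise added to the gradient.

1. **Selection reshapes the noise.** Fu et al. prove that restricting a Gaussian to a half-line preserves its Rényi guarantee. A test that favours both tails, however, keeps the most revealing outputs, even if rejected draws are never seen.

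2. **The effect depends on the noise.** The Gaussian privacy loss is unbounded, so stronger tests can find ever more revealing outputs. The privacy loss of Laplace noise is bounded.

This raises a question: *how cheap can selective update be made by choosing the noise?* The answer is governed by two explicit numbers, defined in Section 2. As $K\to\infty$, they satisfy $\tau_d(K)\sim1-K^{-2/d}$ uniformly in $d$, and $v(K)\sim2\ln K$. We make the following contributions.

- We show that the $\ell_2$ mechanism has price exactly $(d+1)\tau_d(K)$, compared with $v(K)$ for the Gaussian. The guarantee holds at every Rényi order and every sensitivity.
- We prove that **every** additive noise has price at least $d\,\tau_d(K)$, without assuming symmetry or smoothness. For unrestricted tests, the optimum is exactly $d+1$.
- We prove that every mechanism, additive or not, has price at least $d\,\tau_d(K)/4$ and at least $(v(K)^{-1/2}+6d^{-1/2})^{-2}$.
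- We carry the additive bounds over to the Poisson-sampled training step of DPSUR.

Section 2 sets up the problem and Section 3 proves the upper bounds. Sections 4 and 5 prove the lower bounds. Section 6 returns to DPSUR, Section 7 reviews related work, and Section 8 concludes.

## 2 Preliminary Knowledge

Throughout, $|\cdot|$ is the Euclidean norm, $G$ is a standard Gaussian vector in $\mathbb R^d$, and $U$ is uniform on the unit sphere. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 2.1 Selection and Its Price

The Rényi divergence of order $\alpha>1$ is $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_Q(dP/dQ)^\alpha$. It obeys data processing, dominates the KL divergence, and is jointly lower semicontinuous under weak convergence on $\mathbb R^d$ [5].

A *mechanism* is a family $M=(P_\theta)_{\theta\in\mathbb R^d}$ of laws of an output $Y\in\mathbb R^d$, where $\theta$ is the true query value. It is *additive* if $Y=\theta+X$ for a fixed noise $X$. It has *unit error* if $\mathbb E_\theta|Y-\theta|^2\le d$ for all $\theta$. Other error levels follow by scaling.

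A *test* is a measurable function $a:\mathbb R^d\to[1,K]$, and $\mathcal A_K$ is the set of tests. Suppose we draw independently from $P$ until a draw is accepted, with acceptance probability proportional to $a$. The accepted draw has law

$$P^a(dy)=\frac{a(y)\,P(dy)}{\mathbb E_P\,a}.$$

We write $\mathbb E_a$, $\mathrm{Var}_a$ and $\mathrm{Cov}_a$ for moments under this law.

**Definition 2.1 (Price).** The price $\lambda_K(M)$ is the least $\lambda\in[0,\infty]$ such that

$$D_\alpha(P_\theta^a\|P_{\theta'}^a)\le\lambda\,\frac{\alpha|\theta-\theta'|^2}{2}\qquad\text{for all }\alpha>1,\ \theta\ne\theta',\ a\in\mathcal A_K .$$

We put $\lambda_\infty(M)=\sup_K\lambda_K(M)$.

Thus a unit-error mechanism of price $\lambda$, used with noise multiplier $\sigma$, satisfies $(\alpha,\lambda\alpha/2\sigma^2)$-Rényi differential privacy (RDP) after any fixed test.

### 2.2 Expectiles

**Definition 2.2 (Expectile [6, 7]).** For an integrable random variable $W$, let $e_K(W)$ be the unique root $e$ of $K\,\mathbb E(W-e)_+=\mathbb E(e-W)_+$. Set

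$$v=v(K)=e_K(G_1^2),\qquad \tau=\tau_d(K)=e_K(U_1^2).$$

Splitting according to the sign of $W-e_K(W)$ shows that every random weight $a\in[1,K]$ satisfies

$$\mathbb E\big[a\,(W-e_K(W))\big]\le0. \tag{1}$$

Equality holds for the *extremal weight*, which is $K$ on $\{W>e_K(W)\}$ and $1$ elsewhere. In particular $d\,\tau>1$ whenever $d\ge2$ and $K>1$. Appendix A proves the growth rates quoted in the introduction.

### 2.3 Two Basic Lemmas

**Lemma 2.3 (Post-processing).** For every Markov kernel $k$ on $\mathbb R^d$ and every $a\in\mathcal A_K$, there is $\bar a\in\mathcal A_K$ such that $D_\alpha((Pk)^a\|(Qk)^a)\le D_\alpha(P^{\bar a}\|Q^{\bar a})$ for all $P,Q$. In particular, adding independent noise does not increase the price.

*Proof.* Take $\bar a(y)=\int a(z)k(y,dz)$. The kernel $a(z)k(y,dz)/\bar a(y)$ sends $P^{\bar a}$ to $(Pk)^a$ for every $P$. Apply data processing. ∎

A family $(Q_h)_{h\ge0}$ has *score* $W\in L^2(Q_0)$ if, for every bounded measurable $f$,

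$$\mathbb E_{Q_h}f=\mathbb E_{Q_0}f+h\,\mathbb E_{Q_0}[fW]+o(h).$$

**Lemma 2.4 (Local bound).** For such a family, every $\alpha>1$ and every test $a$,

$$\liminf_{h\to0}h^{-2}D_\alpha(Q_h^a\|Q_0^a)\ge\tfrac\alpha2\,\mathrm{Var}_aW .$$

*Proof.* Let $f$ be bounded with $\mathbb E_af=0$. Then $\mathbb E_{Q_h^a}f=h\,\mathbb E_a[fW]+o(h)$ and $\mathbb E_{Q_h^a}f^2\to\mathbb E_af^2$. Hölder's inequality and Taylor expansion give

$$\frac{D_\alpha(Q_h^a\|Q_0^a)}{\alpha}\ge\frac{\ln\mathbb E_{Q_h^a}e^{(\alpha-1)hf}}{\alpha-1}-\frac{\ln\mathbb E_ae^{\alpha hf}}{\alpha}=h^2\Big(\mathbb E_a[fW]-\tfrac12\mathbb E_af^2\Big)+o(h^2).$$

Take the lower limit, and then let $f\to W-\mathbb E_aW$ in $L^2$. ∎

## 3 The $\ell_2$ Mechanism with Selective Release

### 3.1 The Exact Price

The unit-error $\ell_2$ mechanism [8, 9] adds noise with density proportional to $e^{-\kappa|x|}$, where $\kappa=\sqrt{d+1}$. This noise is $RU$, where $R$ is an independent Gamma variable with shape $d$ and rate $\kappa$.

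**Theorem 3.1.** For all $d\ge1$ and $1\le K<\infty$, the unit-error $\ell_2$ mechanism has price $(d+1)\tau_d(K)$. The standard Gaussian mechanism has price $v(K)$.

*Proof.* In a unit direction $u$, the scores of the two mechanisms are $\kappa\langle U,u\rangle$ and $\langle G,u\rangle$. The extremal weights for their squares are even, so the scores still have mean zero after selection. Their variances become $\kappa^2\tau$ and $v$. Lemma 2.4 gives the lower bounds.

For the upper bounds, let $p,p'$ be the densities at $\theta,\theta'$. Put $\Delta=|\theta-\theta'|$ and $\psi(s)=\ln\int a\,p^s\,p'^{\,1-s}$. Then

$$D_\alpha(P_\theta^a\|P_{\theta'}^a)=\frac{\psi(\alpha)-\alpha\psi(1)+(\alpha-1)\psi(0)}{\alpha-1}.$$

If $\psi''\le\lambda\Delta^2$, concavity of $\psi(s)-\lambda\Delta^2s^2/2$ bounds this by $\lambda\alpha\Delta^2/2$. Moreover, $\psi''(s)$ is the variance of $\ln(p/p')$ under the law proportional to $a\,p^sp'^{\,1-s}$.

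For Gaussian noise, $p^sp'^{\,1-s}$ is proportional to a shifted standard Gaussian, and $\ln(p/p')$ is affine with gradient of norm $\Delta$. Hence (1) gives $\psi''\le v\Delta^2$.

For $\ell_2$ noise, use the prolate spheroidal coordinates

$$\xi=\frac{|y-\theta'|+|y-\theta|}{\Delta}\ge1,\qquad \eta=\frac{|y-\theta'|-|y-\theta|}{\Delta}\in[-1,1].$$

Since $\ln(p/p')=\kappa\Delta\eta$, it suffices to prove $\mathrm{Var}\,\eta\le\tau$. This is immediate for $d=1$, where $\tau=1$.

Let $d\ge2$. Measured from the midpoint of $\theta$ and $\theta'$, the axial coordinate of $y$ is $\frac\Delta2\xi\eta$. Its distance from the axis is $\frac\Delta2\sqrt{(\xi^2-1)(1-\eta^2)}$. Lebesgue measure therefore projects to a multiple of

$$(\xi^2-\eta^2)\big[(\xi^2-1)(1-\eta^2)\big]^{(d-3)/2}\,d\xi\,d\eta .$$

Also $p^sp'^{\,1-s}\propto e^{-\kappa\Delta\xi/2}\,e^{(s-1/2)\kappa\Delta\eta}$. Integrating out $\xi$, the density of $\eta$ is proportional to

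$$\bar a(\eta)\,g(\eta)\,(1-\eta^2)^{(d-3)/2},\qquad g(\eta)=(A-\eta^2)\,e^{(s-1/2)\kappa\Delta\eta}.$$

Here $A>1$ is a weighted average of $\xi^2$, and $\bar a\in[1,K]$ is the conditional average of $a$ given $\eta$. The function $g$ is positive and log-concave on $[-1,1]$, so Theorem 3.2 completes the proof. ∎

### 3.2 A Variance Inequality on the Sphere

Let $m(dx)\propto(1-x^2)^{(d-3)/2}dx$ be the law of $U_1$. A tilt of a Gaussian can be undone by a translation. On the sphere we use a Möbius map instead.

**Theorem 3.2.** Let $d\ge2$, let $g$ be positive, continuous and log-concave on $[-1,1]$, and let $a:[-1,1]\to[1,K]$ be measurable. The law proportional to $a\,g\,m$ has variance at most $\tau_d(K)$.

*Proof.* Put $t=\sqrt\tau\in(0,1)$. For $b\in(-1,1)$, substitute $x=x(y)=(y+b)/(1+by)$, and set $l=x(-t)$ and $r=x(t)$. Direct calculation gives

$$m(dx)=\frac{(1-b^2)^{(d-1)/2}}{(1+by)^{d-1}}\,m(dy),\qquad 1-bx=\frac{1-b^2}{1+by},$$

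$$(x-l)(x-r)=\frac{(1-b^2)^2\,(y^2-t^2)}{(1-b^2t^2)(1+by)^2}.$$

Let $H(x)=(1-bx)^{d+1}g(x)$. For some $C_b>0$, these identities yield

$$\int(x-l)(x-r)\,a\,g\,dm=C_b\int(y^2-t^2)\,a(x(y))\,H(x(y))\,m(dy). \tag{2}$$

To choose $b$, consider

$$\frac{H(r)}{H(l)}=\Big(\frac{1-bt}{1+bt}\Big)^{d+1}\frac{g(r)}{g(l)}.$$

As $b\to\pm1$, both $l$ and $r$ tend to $\pm1$, so $g(r)/g(l)\to1$. The displayed ratio is thus below one near $b=1$ and above one near $b=-1$. Fix $b$ with $H(l)=H(r)=:H_0$.

Since $H$ is log-concave, $H\ge H_0$ on $[l,r]$ and $H\le H_0$ outside. Therefore

$$(y^2-t^2)H(x(y))\le(y^2-t^2)H_0\qquad\text{for all }y.$$

By (1), the right side of (2) is nonpositive. Under the law proportional to $a\,g\,m$, it follows that

$$\mathrm{Var}\,x\le\mathbb E\Big(x-\frac{l+r}2\Big)^2\le\Big(\frac{r-l}2\Big)^2=t^2\Big(\frac{1-b^2}{1-b^2t^2}\Big)^2\le\tau .\qquad∎$$

## 4 Optimality among Additive Noises

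### 4.1 Overview

Lower bounds for additive noise often start by averaging over rotations and invoking convexity of the divergence [18]. That argument fails here, because selection makes the mixing weights depend on $\theta$. For asymmetric noise, a test that favours large scores might only move their mean, and a shift of the mean does not contribute to Lemma 2.4. We therefore transport the noise to a Gaussian and build the test in the transported coordinates.

### 4.2 Tests with Bounded Ratio

**Theorem 4.1.** Every unit-error additive mechanism has $\lambda_K\ge d\,\tau_d(K)$. Hence the $\ell_2$ mechanism is within a factor $1+1/d$ of optimal, simultaneously for all $K$.

*Proof.* Let $X_0$ be the noise and let $\lambda<\infty$ be its price. Put $X=X_0+sG$, where $s>0$ and $G$ is independent of $X_0$. Its density $f$ is smooth and positive, and

$$S=-\nabla\ln f(X)=\mathbb E[G\mid X]/s$$

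is square integrable. Since $\nabla f$ is integrable, translation in a unit direction $u$ has score $\langle S,u\rangle$. Lemmas 2.3 and 2.4 give

$$\mathrm{Var}_a\langle S,u\rangle\le\lambda\qquad\text{for all }a\in\mathcal A_K,\ |u|=1. \tag{3}$$

Lemma 4.2 below provides a standard Gaussian vector $T=T(X)$ with $\mathbb E\langle S,T\rangle\ge d/\sqrt{1+s^2}$. Define

$$a_u=\begin{cases}K&\text{if }\langle T,u\rangle^2>\tau|T|^2,\\ 1&\text{otherwise.}\end{cases}$$

The normalizer $z=\mathbb E\,a_u$ does not depend on $u$. The test is even in $T$, and $|T|$ is independent of $T/|T|$. The equality case of (1) therefore gives

$$\mathbb E_{a_u}\langle T,u\rangle=0,\qquad \mathbb E_{a_u}\langle T,u\rangle^2=d\,\tau .$$

Now fix $T$ and average the vector $a_u\langle T,u\rangle u$ over uniform $u$. The average is parallel to $T$ by symmetry, and its inner product with $T$ is $z\tau|T|^2$. So it equals $z\tau T$. Consequently

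$$\mathbb E_u\,\mathrm{Cov}_{a_u}\big(\langle S,u\rangle,\langle T,u\rangle\big)=\tau\,\mathbb E\langle S,T\rangle\ge\frac{d\,\tau}{\sqrt{1+s^2}}.$$

By (3) and Cauchy–Schwarz, each covariance is at most $\sqrt{\lambda d\tau}$. Thus $\lambda\ge d\tau/(1+s^2)$. Let $s\to0$. ∎

The remaining lemma is a standard ingredient of transport proofs of functional inequalities [10, 20]. We include a proof.

**Lemma 4.2.** For $X$ and $S$ as above, there is a measurable map $T$ such that $T(X)$ is standard Gaussian and $\mathbb E\langle S,T(X)\rangle\ge d/\sqrt{1+s^2}$.

*Proof.* Let $f_i$ and $F_i$ be the conditional density and distribution function of the $i$-th coordinate given the earlier ones. The Knothe–Rosenblatt map $T_i=\Phi^{-1}(F_i)$ sends $X$ to a standard Gaussian, and $\partial_iT_i=f_i/\varphi(T_i)>0$.

By Cauchy–Schwarz and Fubini, $fT_i$ and $T_i\,\partial_if$ are integrable on almost every line parallel to the $i$-th axis. On such a line, integrate by parts between endpoints tending to $\pm\infty$ along which $fT_i\to0$. Monotone convergence then gives $\mathbb E[S_iT_i]=\mathbb E\,\partial_iT_i$.

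Let $\sigma_i^2=\mathbb EX_i^2$, and let $\varphi_i$ be the $N(0,\sigma_i^2)$ density. We have

$$\ln\partial_iT_i=\ln\frac{f_i}{\varphi_i(X_i)}-\ln\sigma_i-\frac{X_i^2}{2\sigma_i^2}+\frac{T_i^2}2 .$$

The mean of the first term is an average of KL divergences, so it is nonnegative. The means of the last two terms cancel. By Jensen's inequality, $\mathbb E\,\partial_iT_i\ge1/\sigma_i$. Finally, $\sum_i\sigma_i^2\le d(1+s^2)$ implies $\sum_i1/\sigma_i\ge d/\sqrt{1+s^2}$. ∎

### 4.3 Unrestricted Tests

**Theorem 4.3.** The least value of $\lambda_\infty$ among unit-error additive mechanisms is exactly $d+1$.

*Proof.* Since $\tau\le1$, Theorem 3.1 gives the upper bound. For the lower bound, smooth the noise as before, so that (3) holds for every $K$. Concentrating the selected law equally near two points shows that $|S(x)-S(x')|\le2\sqrt\lambda$ for all $x,x'$.

The sublinear function $h(w)=\sup_x\langle S(x),w\rangle$ then satisfies

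$$h(w)+h(-w)\le2\sqrt\lambda\,|w|,\qquad f(x+w)\ge f(x)e^{-h(w)}.$$

It is positive for $w\ne0$, because $f$ vanishes at infinity. Let $\omega$ be the volume of the unit ball. By Jensen's inequality, the body $C=\{h\le1\}$ has volume $\omega\,\mathbb E\,h(U)^{-d}\ge\omega\lambda^{-d/2}$.

For $t>0$, let $A_t=\{f>e^{-t}\max f\}$, and write its volume as $\omega r(t)^d$. Since $A_{t+t'}\supseteq A_t+t'C$, the Brunn–Minkowski inequality gives $r(t+t')\ge r(t)+t'/\sqrt\lambda$. Hence $r(t)^k\ge\frac k{\sqrt\lambda}\int_0^tr^{k-1}$. For $I_k=\int_0^\infty r(t)^ke^{-t}dt$, this yields $I_k\ge kI_{k-1}/\sqrt\lambda$.

The layer-cake formula gives $\omega I_d\max f=1$. A centred ball minimizes $\int|x|^2dx$ among sets of given volume, so

$$d(1+s^2)\ge\mathbb E|X|^2\ge\frac d{d+2}\cdot\frac{I_{d+2}}{I_d}\ge\frac{d(d+1)}\lambda .$$

Let $s\to0$. ∎

## 5 Beyond Additive Noise

A general mechanism may be biased or have discrete outputs, so the transport map is unavailable. We use concentration of measure to show that, in most directions, recentring the score helps very little.

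**Theorem 5.1.** Every unit-error mechanism satisfies

$$\lambda_K\ge\max\Big\{\frac{d\,\tau_d(K)}4,\ \Big(\frac1{\sqrt{v(K)}}+\frac6{\sqrt d}\Big)^{-2}\Big\}.$$

In particular, if $d\to\infty$ and $\ln K=o(d)$, the optimal price over all mechanisms is $(1+o(1))\,v(K)$.

*Proof.* Let the price be $\lambda<\infty$. Taking $a\equiv1$ shows that the $P_\theta$ are mutually absolutely continuous. Let $p_\theta$ be their densities with respect to $P_0$. Squared Hellinger distance is at most KL divergence, so $\theta\mapsto\sqrt{p_\theta}\in L^2(P_0)$ is Lipschitz. By Rademacher's theorem for Hilbert-valued maps, it is differentiable almost everywhere. Write its derivative as $\frac12S_\theta\sqrt{p_\theta}$.

Suppose $\mathbb E_\theta f^2$ is locally bounded in $\theta$. The identity

$$\mathbb E_{\theta'}f-\mathbb E_\theta f=\int f\big(\sqrt{p_{\theta'}}+\sqrt{p_\theta}\big)\cdot\big(\sqrt{p_{\theta'}}-\sqrt{p_\theta}\big)\,dP_0$$

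shows that $\mathbb E_\theta f$ is locally Lipschitz. As $\theta'\to\theta$, the first factor is bounded in $L^2$ and converges in measure, hence weakly, to $2f\sqrt{p_\theta}$. Thus $\nabla\mathbb E_\theta f=\mathbb E_\theta[fS_\theta]$ wherever $S_\theta$ exists. In particular $\mathbb E_\theta S_\theta=0$, and Lemma 2.4 gives (3) for $S_\theta$.

Let $\mu(\theta)=\mathbb E_\theta Y$ and $J(\theta)=\mathbb E_\theta|S_\theta|^2$. Almost everywhere,

$$\operatorname{div}\mu=\mathbb E_\theta\langle Y-\theta,S_\theta\rangle\le\sqrt{d\,J(\theta)}.$$

Since $|\mu(\theta)-\theta|\le\sqrt d$, the averages of $\operatorname{div}\mu$ over growing cubes tend to $d$. Hence $\sup_\theta J(\theta)\ge d$. Both bounds now follow from Lemma 5.2 and $v\ge1$. The last assertion follows from Theorem 3.1 and $v(K)=O(1+\ln K)$. ∎

**Lemma 5.2.** Let $S=S(Y)\in\mathbb R^d$ have mean zero, let $J=\mathbb E|S|^2<\infty$, and suppose (3) holds. Then

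$$\tau J\le4\lambda\qquad\text{and}\qquad\sqrt{vJ}\le\sqrt\lambda\,\big(\sqrt d+4+2\sqrt v\big).$$

*Proof.* Define a seminorm on $\mathbb R^d\times\mathbb R$ by

$$N(g,c)=\sup_{a\in\mathcal A_K}\big(\mathbb E_a(\langle S,g\rangle-c)^2\big)^{1/2}.$$

**Step 1: one centre serves all tests.** Fix $g$ and put $W=\langle S,g\rangle$. Mixtures of selected laws are selected laws, so the pairs $(m_1,m_2)=(\mathbb E_aW,\mathbb E_aW^2)$ form a bounded convex set. Let $(c,c')$ maximize $m_2-m_1^2$ on its closure. First-order optimality gives, on the whole set,

$$m_2-2cm_1+c^2\le c'-c^2\le\lambda|g|^2.$$

Thus $N(g,c)\le\sqrt\lambda|g|$. Taking $a\equiv1$ gives $|c|\le N(g,c)$, and so

$$N(g,0)\le2\sqrt\lambda\,|g|. \tag{4}$$

Let $\Theta=S/|S|$, chosen to be a fixed unit vector where $S=0$. For unit $u$, let $a_u$ be $K$ if $\langle\Theta,u\rangle^2>\tau$ and $1$ otherwise. By (4), $\mathbb E[a_u\langle S,u\rangle^2]\le4\lambda\,\mathbb E a_u$. Averaging over $u$ proves $\tau J\le4\lambda$.

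**Step 2: zero is nearly the best centre in a typical direction.** Let $F(g)=\inf_{c\ge0}N(g,c)$, which is $2\sqrt\lambda$-Lipschitz by (4). Since $F(-g)=\inf_{c\le0}N(g,c)$, convexity in $c$ gives $N(g,0)\le\max\{F(g),F(-g)\}$. By Step 1, the smaller of these two values is at most $\sqrt\lambda|g|$. Hence

$$N(g,0)\le\sqrt\lambda\,|g|+|F(g)-F(-g)|.$$

Let $G'$ be standard Gaussian on any subspace of $\mathbb R^d$. Then $F(G')$ and $F(-G')$ have the same mean. Each has variance at most $4\lambda$, by the Gaussian Poincaré inequality. Therefore

$$\big(\mathbb E\,N(G',0)^2\big)^{1/2}\le\sqrt\lambda\,(\sqrt d+4). \tag{5}$$

**Step 3: choose a random test.** Let $G$ be independent of $Y$. Write $G=G'+\zeta\Theta$ with $\zeta=\langle G,\Theta\rangle$. Then $\zeta$ is standard normal and independent of $(Y,G')$. Let $a$ be $K$ if $\zeta^2>v$ and $1$ otherwise. For fixed $G$ this is a test, so

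$$\mathbb E_Y\big[a\langle S,G\rangle^2\big]\le N(G,0)^2\,\mathbb E_Ya .$$

Average over $G$ and divide by $\mathbb Ea$. Since $\langle S,G\rangle=|S|\zeta$, we obtain $vJ\le\widetilde{\mathbb E}\,N(G,0)^2$, where $\widetilde{\mathbb E}$ refers to the joint law reweighted by $a$.

This reweighting leaves the law of $(Y,G')$ unchanged, and $\widetilde{\mathbb E}\zeta^2=v$. By (4), $N(G,0)\le N(G',0)+2\sqrt\lambda|\zeta|$. Minkowski's inequality and (5), applied conditionally on $Y$, complete the proof. ∎

## 6 Privacy Analysis of DPSUR with General Noise

### 6.1 Noise Tuned to One Sensitivity

Definition 2.1 constrains all distances, whereas a designer needs privacy only at one sensitivity $\Delta$. When a budget is shared among many steps, $\Delta$ is small relative to the noise. In this limit, tuning the mechanism to $\Delta$ does not evade our lower bounds.

**Theorem 6.1.** Fix $d$ and finite $K,\lambda$, and let $\Delta_n\downarrow0$. Suppose unit-error mechanisms $M_n$ satisfy

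$$D_\alpha(P^a_{n,\theta}\|P^a_{n,\theta'})\le\lambda\alpha\Delta_n^2/2$$

whenever $|\theta-\theta'|\le\Delta_n$, $\alpha>1$ and $a\in\mathcal A_K$. Then some unit-error mechanism has price at most $\lambda$. It can be taken additive if the $M_n$ are additive.

*Proof.* We use group privacy for concentrated differential privacy [4]: if $D_\alpha\le\rho\alpha$ for all $\alpha>1$ at each link of a chain of $k$ links, then $D_\alpha\le k^2\rho\alpha$ between its ends. This bounds the divergence at arbitrary $\theta,\theta'$ by $\lambda\alpha(|\theta-\theta'|+\Delta_n)^2/2$.

The error constraint gives tightness, so a subsequence converges weakly at every rational $\theta$. By Pinsker's inequality and the preceding bound, this subsequence is Cauchy in the Prokhorov metric at every $\theta$. Its limit has unit error and inherits additivity.

For continuous $a$, the selected laws also converge weakly, and lower semicontinuity gives the bound in Definition 2.1. Any test is an $L^1(P_\theta+P_{\theta'})$ limit of continuous tests, so lower semicontinuity extends the bound to all of $\mathcal A_K$. ∎

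### 6.2 The Sampled Training Step

Run DPSUR with gradient noise $\sigma_tC_tX$, where $C_t$ is the clipping bound and $\mathbb E|X|^2\le d$. Let $q$ be the sampling rate, and normalize by a public batch size, as in [1, §2.3]. In units of $\sigma_tC_t$, the proposals on neighbouring datasets have laws

$$P=\mathrm{Law}(V+X)\quad\text{and}\quad P'=(1-q)P+qQ,\qquad Q=\mathrm{Law}(V+X+w).$$

Here $V$ is the contribution of the common records, and $|w|\le1/\sigma_t$. Define the *training cost* $R_X(\alpha)$ as the supremum of the order-$\alpha$ divergence between $P^a$ and $P'^a$. The supremum is over both directions, all $V$ independent of $X$, all such $w$, and all $a\in\mathcal A_K$.

**Theorem 6.2.** Fix $d$, $K$ and $q$.

(i) For every such $X$ and every $\alpha>1$,

$$\liminf_{\sigma_t\to\infty}\sigma_t^2R_X(\alpha)\ge\frac{\alpha q^2}2\,d\,\tau .$$

(ii) For $\ell_2$ noise, every $\sigma_t>0$ and every integer $\alpha\ge2$,

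$$R_X(\alpha)\le\frac1{\alpha-1}\ln\sum_{i=0}^\alpha\binom\alpha i(1-\bar q)^{\alpha-i}\,\bar q^{\,i}\exp\Big(\frac{(i^2-i)(d+1)\tau}{2\sigma_t^2}\Big),$$

where $\bar q=\min\{1,\ q(1+(K-1)/\sigma_t)\}$. As $\sigma_t\to\infty$, this bound is asymptotic to $\alpha q^2(d+1)\tau/2\sigma_t^2$.

*Proof.* For (i), take $V=0$ and $w=u/\sigma_t$. By Lemma 2.3, it suffices to bound the divergence after adding $sG$. As a family in $h=1/\sigma_t$, the smoothed mixture has score $q\langle S,u\rangle$. The proof of Theorem 4.1 supplies $u$ and $a$ with $\mathrm{Var}_a\langle S,u\rangle\ge d\tau/(1+s^2)$. Apply Lemma 2.4 and let $s\to0$.

For (ii), write $P'^a=(1-q')P^a+q'Q^a$, where

$$q'=\frac{qr}{1-q+qr},\qquad r=\frac{\mathbb E_Qa}{\mathbb E_Pa}\le1+(K-1)\,\mathrm{TV}(P,Q).$$

Theorem 3.1 with $K=1$ and Pinsker's inequality give $\mathrm{TV}(P,Q)\le1/\sigma_t$, so $q'\le\bar q$. By Theorem 3.1 and Lemma 2.3, both order-$i$ divergences between $P^a$ and $Q^a$ are at most $\rho i$, where $\rho=(d+1)\tau/2\sigma_t^2$.

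We now use the Poisson subsampling theorem in [12]. If two laws have divergences at most $\rho i$ in both directions at all integer orders $i\ge2$, then both order-$\alpha$ divergences between the first law and their $(1-q',q')$-mixture are at most

$$\frac1{\alpha-1}\ln\mathbb E\,e^{\rho I(I-1)},\qquad I\sim\mathrm{Bin}(\alpha,q').$$

This expression increases with $q'$, which proves the bound. The asymptotic form follows from $\bar q\to q$ and $\mathbb E\,I(I-1)=\alpha(\alpha-1)q'^2$. ∎

### 6.3 Numerical Values

The defining equation for $v$ simplifies to

$$v-1=2(K-1)\big[\sqrt v\,\varphi(\sqrt v)-(v-1)\Phi(-\sqrt v)\big].$$

The experiments in [1] use $\beta=-1$ and $0.8\le\sigma_v\le1.3$, which gives the following rounded values.

| $\sigma_v$ | $K$ | Optimal price as $d\to\infty$ |
|---|---|---|
| 1.3 | 2.26 | 1.46 |
| 1.0 | 3.15 | 1.68 |
| 0.8 | 4.73 | 1.98 |

The training accountant of [1] corresponds to price one. By Theorem 6.2(i), when $d\ge2$ no noise distribution of the same error makes that accountant valid at all noise multipliers.

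The choice of noise matters more for strong tests in low dimension. For $d=3$ and $K=100$, the $\ell_2$ price is about $3.4$ and the Gaussian price about $5.1$. Their ratio tends to zero as $K\to\infty$.

### 6.4 Discussion of Privacy

**The tests occur in DPSUR.** Give all records the same loss, equal to zero at the current iterate. Choosing its other values in $[-C_v,C_v]$ produces any acceptance function with values in $[p_-,p_+]$, provided the validation batch is nonempty. Individual gradients can then be set by changing the losses on an arbitrarily small ball.

The worst test for $\ell_2$ noise is especially simple. It favours $\langle x,u\rangle^2>\tau|x|^2$. For $d\ge2$, this is DPSUR's sign test at the saddle point of the quadratic loss $\tau|x|^2-\langle x,u\rangle^2$.

**Scope.** Our results concern independent retries, worst-case tests, and error measured before selection. We hold the test fixed across neighbouring datasets. A full accountant must also charge for the differing record's influence on validation, which Theorem 6.2(ii) does not cover.

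## 7 Related Work

**Selective release.** Fu et al. [1] treat Gaussian truncation to a half-line, and Hu et al. [13] study Gaussians with bounded support. Huang and Xie [3] observed that selection in DPSUR changes the sampling probability, and bounded that change. The price studied here is present even without sampling. Liu and Talwar [14] and Papernot and Steinke [15] give general bounds for repeating a private algorithm and keeping one run. These works analyse a given mechanism and do not optimize the noise.

**Optimal noise.** At $K=1$, Theorem 4.1 reduces to the classical Cramér–Rao bound, which also follows from Stam's inequality [16]. Without selection, high-dimensional optimality of Gaussian noise among additive noises is studied by Dong, Su and Zhang [17] and by Wei, Bienstock and Polychroniadou [18]. Koufogiannis, Han and Pappas [11] prove that $\ell_2$ noise is optimal when the score lies in a ball. Theorem 4.3 needs only the corresponding bound on the diameter of its range.

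**The $\ell_2$ mechanism.** This mechanism is an instance of the construction of Hardt and Talwar [8]. Its approximate privacy and composition are evaluated numerically in [9, 18]. Even at $K=1$, Theorem 3.1 gives a closed form: the $\ell_2$ mechanism calibrated to $\epsilon$-differential privacy is $\epsilon^2/(2d)$-zero-concentrated differentially private.

**Techniques.** Inequality (1) is the known dual representation of expectiles [7]. Fisher information under selection was studied by Bayarri and DeGroot [21]. Lemma 4.2 follows the transport arguments of Gromov [20] and Cordero-Erausquin [10]. Step 2 of Lemma 5.2 uses concentration of norms in the manner of Milman [20]. The factor $1-K^{-2/d}$ has the form of a Gaussian rate-distortion function, and also appears in information-constrained transport [19].

## 8 Conclusion

The optimal price of selective update with additive noise lies between $d\,\tau_d(K)$ and $(d+1)\tau_d(K)$. The $\ell_2$ mechanism attains the upper value without knowing $K$. When $\ln K=o(d)$, which covers DPSUR's settings for large models, no mechanism asymptotically improves on the Gaussian price $v(K)$. Two gaps remain: the factor $1+1/d$ for $1<K<\infty$, and whether non-additive mechanisms can gain a constant factor when $\ln K$ is at least of order $d$.

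## A Growth of the Constants

**Lemma A.1.** As $K\to\infty$, we have $\tau_d(K)/(1-K^{-2/d})\to1$ uniformly in $d$, and $v(K)\sim2\ln K$.

*Proof.* For $d=1$ we have $\tau=1$. For $d\ge2$, put $b=(d-1)/2$, $L=\ln K$ and $H(x)=1-e^{-x/b}$. Define $W\ge0$ by $U_1^2=H(W)$.

The law of $U_1^2$ is $\mathrm{Beta}(\frac12,b)$, which is stochastically smaller than $\mathrm{Beta}(1,b)$. Hence $\Pr(W>x)\le e^{-x}$. Since $H$ is increasing and concave with $H(0)=0$,

$$H(W)\le H(L)\big(1+(W-L)_+/L\big).$$

Every test has $\mathbb E_a(W-L)_+\le Ke^{-L}=1$, so $\tau\le H(L)(1+1/L)$.

In the other direction, the density of $W$ is

$$\frac{\Gamma(b+\frac12)}{b\sqrt\pi\,\Gamma(b)}\,H(x)^{-1/2}e^{-x}\ge c\,x^{-1/2}e^{-x}$$

for an absolute constant $c>0$. This uses $H(x)\le x/b$ and $\inf_{b\ge1/2}\Gamma(b+\frac12)/(\sqrt b\,\Gamma(b))>0$.

Fix $\epsilon\in(0,1)$, and give weight $K$ to $\{W>(1-\epsilon)L\}$ and weight $1$ elsewhere. The selected probability of this event tends to one, uniformly in $d$. By (1) and concavity, $\tau\ge(1-o(1))(1-\epsilon)H(L)$. Thus $\tau/H(L)\to1$ uniformly.

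Next,

$$1\le\frac{H(L)}{1-K^{-2/d}}\le\min\Big\{\frac d{d-1},\ \frac1{1-K^{-2/d}}\Big\}.$$

The right side tends to one uniformly, as is seen by separating $d\ge\sqrt L$ from $d<\sqrt L$. This proves the first claim.

Finally, with $U=G/|G|$ we have $dU_1^2\to G_1^2$ in $L^1$ as $d\to\infty$. By (1) and its equality case, $e_K$ is $K$-Lipschitz on $L^1$. Hence $v(K)=\lim_{d\to\infty}d\,\tau_d(K)$, and the uniform estimate gives $v(K)\sim2\ln K$. ∎
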